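# Short chords decide the convergence of the extended Auxiliary Problem Principle

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the closed convex sets with nonempty interior on which the *Extended Proximal Auxiliary Problem Principle* (EPAPP) converges for all variational inequalities satisfying the weakened co-coercivity hypotheses of Langenberg [10]. Errors are summable, and the regularization parameters obey the usual conditions with a strict lower bound. The distance may be generated by any *kernel*, that is, by any strongly convex, zone-coercive function which is continuous up to the boundary.

The answer does not depend on the kernel. The method always converges if and only if parallel chords issuing from two inner points of a boundary segment have a limiting length ratio whenever they shrink continuously to zero. This holds for finitely many analytic convex constraints, for a second-order cone and for all cones in $\mathbb R^3$, although such sets need not carry a Bregman-like kernel.

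If the condition fails, every kernel diverges for some smooth operator, not necessarily monotone, and some starting point. On semidefinite cones of order at least three, and on products of two non-polyhedral second-order cones, a single convex program serves as a counterexample for all kernels.

**Key words:** variational inequalities, auxiliary problem principle, Bregman distances, Opial's lemma, non-polyhedral sets

**AMS Subject Classifications:** 47J20, 52A20, 65K10, 90C25

## 1 Introduction

The *Auxiliary Problem Principle* for variational inequalities is due to Cohen [6]. Kaplan and Tichatschke [7, 9] joined it with Bregman regularization in the EPAPP-method, whose iterates stay in the interior of the feasible set $K$. Langenberg [10] replaced their paramonotonicity assumption by co-coercivity conditions imposed only relative to the solutions.

In such methods one first shows that all cluster points are solutions, and then that there is only one cluster point. The classical tool for the second step is Bregman's condition that $x^k\to z$ implies $D_h(z,x^k)\to0$. It can fail on curved sets [1, 8]. Pauwels [13] proved that, for continuous Legendre functions on compact sets, it holds exactly on polytopes.

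Kaplan and Tichatschke [8] relaxed this condition to a dichotomy, which defines the *Bregman-like* functions. They constructed such functions when the part of $\partial K$ on which a nonlinear constraint is active contains no segment. This is assumption (A.4) of [10], and it already excludes a circular cylinder.

The recent convergence theory of Chen, Fan and So [5] treats separable functions $h$, whose domains are boxes. Bolte and Pauwels [2] and Li and Wei [11] obtained divergence on polytopes by designing a pathological $h$.

We ask what has to take the place of (A.4): *on which sets does the EPAPP-method always converge, and can a good choice of $h$ enlarge this class?* Under the hypotheses of Section 3, these are exactly the sets with an elementary *chord property*. Within the class of kernels defined below, the choice of $h$ is irrelevant.

Section 2 introduces the chord property and tests it on standard sets. Its sufficiency is proved in Section 3. Section 4 proves its necessity and gives the convex counterexample, and Section 5 contains some closing comments.

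## 2 Statement of Problem & the chord property

Throughout, $K\subset\mathbb R^n$ is closed and convex with $\operatorname{int}K\ne\emptyset$. For $\mathcal F:K\to\mathbb R^n$ and $\mathcal Q:\mathbb R^n\to2^{\mathbb R^n}$ we consider the problem

$$\text{find }x^*\in K,\ q^*\in\mathcal Q(x^*):\qquad\langle\mathcal F(x^*)+q^*,x-x^*\rangle\ge0\quad\forall x\in K.\tag{1}$$

**Assumption A**

(A.1) Problem (1) has a solution.

(A.2) $\mathcal F$ is continuous.

(A.3) $\mathcal Q$ is maximal monotone and $\operatorname{dom}\mathcal Q\cap\operatorname{int}K\neq\emptyset$.

**Definition 1 (Kernels).** A function $h:K\to\mathbb R$ is a *kernel* for $K$ if

(B.1) $h$ is continuous on $K$ and $C^1$ on $\operatorname{int}K$;

(B.2) $h-\kappa\|\cdot\|^2$ is convex for some $\kappa>0$;

(B.3) $\nabla h(\operatorname{int}K)=\mathbb R^n$.

Its Bregman distance satisfies

$$D_h(z,x):=h(z)-h(x)-\langle\nabla h(x),z-x\rangle\ \ge\ \kappa\|z-x\|^2.\tag{2}$$

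A kernel is *Bregman-like* if $x^k\to z$ implies that either $D_h(z,x^k)\to0$, or $D_h(\bar z,x^k)\to\infty$ for all $\bar z\in K\setminus\{z\}$. These are the functions used in [10]. We do not assume this dichotomy.

We use some standard facts from [14]. The conjugate $h^*$ is $C^1$ on $\mathbb R^n$. Its gradient $X:=\nabla h^*$ is the inverse of $\nabla h$ and has Lipschitz constant $1/(2\kappa)$. A kernel has no subgradient on $\partial K$. By the sum rule, if a polyhedron $P$ meets $\operatorname{int}K$, then the unique minimizer of $h-\langle y,\cdot\rangle$ over $K\cap P$ lies in $\operatorname{int}K$. In particular, the restriction of a kernel to an affine subspace meeting $\operatorname{int}K$ is again a kernel.

**Lemma 1.** *Every $K$ has a kernel.*

*Proof.* For $K=\mathbb R^n$ take $\|\cdot\|^2$. Otherwise we adapt the universal barrier of Nesterov and Nemirovskii [12]. Fix $x_0\in\operatorname{int}K$. Let $C$ be the compact convex set of affine functions $\ell$ with $\ell\ge0$ on $K$ and $\ell(x_0)=1$, and let $\mu$ be the normalized Lebesgue measure on $C$. Then

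$$\sigma(x):=\Big(\int_C\ell(x)^{-n-1}\,d\mu(\ell)\Big)^{-1/(n+1)}$$

is smooth and positive on $\operatorname{int}K$, and concave by the reverse Minkowski inequality.

For $x\in\partial K$ choose $\ell_0\in C$ with $\ell_0(x)=0$. The set $(1-\varepsilon)\ell_0+\varepsilon C$ has measure at least $\varepsilon^n$, and $\ell(x)=O(\varepsilon)$ on it. So the integral is infinite at $x$, and by Fatou's lemma $\sigma$ extends continuously by zero to $\partial K$. Since $\sigma(x+t(x_0-x))\ge t$ for $t\in[0,1]$, the function $h=\|\cdot\|^2-\sqrt\sigma$ has no subgradient at $x$. Thus every $h-\langle y,\cdot\rangle$ has its minimum in $\operatorname{int}K$, which gives (B.3). □

For $a\in K$ and $v\neq0$ put

$$\rho(a,v):=\sup\{r\ge0:\ a+rv\in K\}.$$

The chord from $a$ in direction $v$ has length $\rho(a,v)\|v\|$. The function $\rho(\cdot,v)$ is concave on $K$. In particular,

$$\rho(\theta a+(1-\theta)c,v)\ge\theta\rho(a,v)\qquad(a,c\in K,\ 0<\theta\le1).\tag{3}$$

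We call $v$ *inward* at $a$ if $a+rv\in\operatorname{int}K$ for some $r>0$. On the open convex cone of inward directions, $1/\rho(a,\cdot)$ is a finite gauge and hence continuous.

Two distinct points $a,b$ are *companions* if some open segment in $K$ contains both. Companions have the same inward directions. By (3), $\rho(a,\cdot)$ and $\rho(b,\cdot)$ are bounded by constant multiples of each other.

**Definition 2 (Chord property).** A *shrinking family* at $a$ is a continuous path $v(t)$, $t\ge t_0$, of inward directions at $a$ with $\rho(a,v(t))\|v(t)\|\to0$ as $t\to\infty$. The set $K$ has the *chord property* if

$$\lim_{t\to\infty}\frac{\rho(b,v(t))}{\rho(a,v(t))}\tag{4}$$

exists for all companions $a,b$ and all shrinking families at $a$.

**Proposition 1.** *The following sets have the chord property:*

(a) *$K=\{x:g_i(x)\le0,\ i=1,\dots,m\}$ with convex $g_i:\mathbb R^n\to\mathbb R$, if for each $i$ either $g_i$ is real analytic or $\{x\in K:g_i(x)=0\}$ contains no segment;*

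(b) *cones whose proper faces have dimension $0$, $1$ or $n-1$, in particular second-order cones and all cones in $\mathbb R^3$;*

(c) *all sets in $\mathbb R^2$ and all semialgebraic sets in $\mathbb R^3$.*

*The property is inherited by preimages under affine maps whose range meets $\operatorname{int}K$, and by full-dimensional intersections with polyhedra.*

*Proof.* Let $a,b$ be companions and $v(t)$ a shrinking family at $a$. Then $a\in\partial K$.

(a) A constraint which is active at $a$ or $b$ vanishes on $[a,b]$. It is therefore analytic and vanishes on the whole line through $a,b$. By convexity it is invariant under translation by $b-a$ [14, Section 8]. Hence $K-a$ and $K-b$ coincide near $0$, and the ratio in (4) is eventually $1$.

(b) The points $a,b$ lie in the relative interior of one face. This face cannot have dimension $n-1$, since $K$ would then be a half-space near $a$. If it is a line, the ratio is $1$. If it is a ray, then $b=\lambda a$ and the ratio is $\lambda$.

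(c) For $n=2$ the set $K$ would be a half-plane near $a$, so there is nothing to check. For $n=3$ normalize $\|v\|=1$ and write $v=v'+s(b-a)$ with $v'\perp b-a$. For $z\in\{a,b\}$ we have $z+rv=(z+rs(b-a))+rv'$. Hence $v'$ is inward. Moreover, by (3), for small $r$ the inequality $\rho(z,v)\ge r$ implies $\rho(z,v')\ge(1-O(r))r$, and the same holds with $v,v'$ interchanged. Thus $\rho(z,v')/\rho(z,v)\to1$, and we may assume $v\perp b-a$.

The inward unit vectors orthogonal to $b-a$ form an open arc, and $v(t)$ must tend to one of its ends. The ratio is a bounded semialgebraic function of one variable near this end, so it has a limit.

For a preimage under $T(x)=Bx+c$, the chord function is $\rho(Ta,Bv)$. The path $Bv(t)$ is a shrinking family at $Ta$, and $Ta,Tb$ are equal or companions. Finally, the inward chords of a polyhedron from a fixed point have lengths bounded away from zero, so a polyhedron does not affect (4). □

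Part (a) contains the sets admitted in [10], as well as all systems of convex quadratic constraints.

**Example 1.** With coordinates $(\tau,\xi_1,\xi_2,s)$ in $\mathbb R^4$ let

$$K_1=\left\{\begin{pmatrix}\tau&0&\xi_1\\0&1&\xi_2\\\xi_1&\xi_2&s\end{pmatrix}\succeq0\right\},\qquad K_2=\{\tau\ge0,\ \xi_1^2\le\tau s,\ \xi_2^2\le s\}.$$

For $v(t)=(0,\cos t,\sin t,1/t)$, the chord functions at $(\tau,0,0,0)$ are

$$\frac{1/t}{\tau^{-1}\cos^2t+\sin^2t}\qquad\text{and}\qquad\frac{1/t}{\max\{\tau^{-1}\cos^2t,\ \sin^2t\}}.$$

For $\tau=1$ and $\tau=2$ the ratio (4) oscillates between $1$ and $2$. The set $K_1$ is an affine section, through the interior, of every semidefinite cone of order at least $3$. Likewise $K_2$ is such a section of every product of two second-order cones of dimension at least $3$. Hence none of these cones has the chord property.

**Example 2.** The function $\psi(\xi)=\xi^2(3+\sin\log|\xi|)/4$, $\psi(0)=0$, is convex. Consider $\{(\tau,\xi,s):\tau\ge0,\ \xi^2\le\tau s,\ \psi(\xi)\le s\}$ with $a=(1,0,0)$, $b=(2,0,0)$ and $v(t)=(0,1,1/t)$. Then $\rho(a,v)=1/t$, while $r=\rho(b,v)$ solves $\psi(r)/r=1/t$. The ratio $r^2/\psi(r)$ oscillates, so semialgebraicity cannot simply be dropped in (c).

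## 3 Convergence of the EPAPP-method

**Algorithm 1: EPAPP** (see [9, 10])

1. Choose $x^1\in\operatorname{int}K$ and set $k:=1$.
2. With $\mathcal L_k:=\mathcal L_{x^k}$, find $x^{k+1}\in\operatorname{int}K$ and $q^{k+1}\in\mathcal Q^k(x^{k+1})$ such that for all $x\in K$
$$\big\langle\mathcal F(x^k)+q^{k+1}+\mathcal L_k(x^{k+1})-\mathcal L_k(x^k)+\chi_k(\nabla h(x^{k+1})-\nabla h(x^k)),\,x-x^{k+1}\big\rangle\ge-\delta_k\|x-x^{k+1}\|.$$
3. Increase $k$ by one and return to step 2.

For the solvability of step 2 see [9]. In the following, each solution $x^*$ comes with one fixed $q^*$ satisfying (1), and $p:=\mathcal F(x^*)+q^*$.

**Assumption A (continuation)**

(A.4) $\mathcal Q\subset\mathcal Q^k\subset\mathcal Q_{\varepsilon_k}$. Here $q\in\mathcal Q_\varepsilon(x)$ means that $\langle q-u,x-z\rangle\ge-\varepsilon$ whenever $u\in\mathcal Q(z)$ (cf. [3]).

(A.5) The operators $\mathcal L_y:K\to\mathbb R^n$ are continuous and monotone. There is $\gamma>0$ such that, for all solutions $x^*$ and all $y\in\operatorname{int}K$, the vector $w=\mathcal F(y)-\mathcal L_y(y)-\mathcal F(x^*)+\mathcal L_y(x^*)$ satisfies $\langle w+p,y-x^*\rangle\ge\gamma\|w\|^2$.

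(A.6) $\mathcal L_{y^k}(y^{k+1})-\mathcal L_{y^k}(y^k)\to0$ for every sequence $\{y^k\}\subset\operatorname{int}K$ which converges in $K$.

(A.7) $\delta_k,\varepsilon_k\ge0$ are summable.

(A.8) $(4\gamma\kappa)^{-1}<\underline\chi\le\chi_k\le\overline\chi<\infty$ and $\sum_k\max\{0,\chi_k-\chi_{k+1}\}<\infty$.

(A.9) One of the two cases of [10] is present.

*Case 1:* $\mathcal Q=\partial f$ for a proper, convex, lower semicontinuous $f$, $\mathcal Q^k\subset\partial_{\varepsilon_k}f$, and for all solutions $x^*$

$$\langle\mathcal F(y)+q^*,y-x^*\rangle\ge\gamma\|\mathcal F(y)-\mathcal F(x^*)\|^2\qquad(y\in\operatorname{int}K).\tag{5}$$

*Case 2:* For each solution $x^*$ there is $\alpha>0$ with

$$\langle\mathcal F(y)+q-p,y-x^*\rangle\ge\alpha\|\mathcal F(y)+q-p\|^2\qquad(y\in\operatorname{int}K,\ q\in\mathcal Q(y)).\tag{6}$$

**Remark 1.** Conditions (A.5) and (A.6) are used only at the iterates. In [10] the first inequality of (A.8) is not strict, but equality has to be excluded. Indeed, $K=\mathbb R$, $h(x)=x^2$, $\mathcal F(x)=x$, $\mathcal Q=\mathcal L_y=0$ and $\chi_k=1/4$ give $x^{k+1}=-x^k$. ◇

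The next result is essentially contained in [7, 10]. We prove it to make clear that neither the dichotomy nor the shape of $K$ is involved.

**Proposition 2.** *Let Assumption A hold and let $h$ be a kernel. Then $\{x^k\}$ is bounded, $D_h(x^{k+1},x^k)\to0$, all cluster points solve (1), and $D_h(x^*,x^k)$ converges for every solution $x^*$.*

*Proof.* Put $D_k=D_h(x^*,x^k)$, $E_k=D_h(x^{k+1},x^k)$ and $\pi_k=\langle p,x^k-x^*\rangle\ge0$. Step 2 with $x=x^*$ and the three-point identity [4] give

$$\langle\mathcal F(x^k)+q^{k+1}+\mathcal L_k(x^{k+1})-\mathcal L_k(x^k),x^{k+1}-x^*\rangle\le\chi_k(D_k-D_{k+1}-E_k)+\delta_k\|x^{k+1}-x^*\|.\tag{7}$$

Take $w$ from (A.5) with $y=x^k$. By (A.4), (A.5) and (2), the left side is at least

$$\begin{aligned}\langle w+p,x^{k+1}-x^*\rangle-\varepsilon_k&\ge\gamma\|w\|^2+\langle w,x^{k+1}-x^k\rangle+\pi_{k+1}-\pi_k-\varepsilon_k\\&\ge\pi_{k+1}-\pi_k-E_k/(4\gamma\kappa)-\varepsilon_k.\end{aligned}$$

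With $\Gamma_k=D_k+\pi_k/\chi_k$ and $c=1-(4\gamma\kappa\underline\chi)^{-1}>0$ we obtain

$$D_{k+1}+\pi_{k+1}/\chi_k+cE_k\le\Gamma_k+(\varepsilon_k+\delta_k\|x^{k+1}-x^*\|)/\underline\chi.\tag{8}$$

Since $\|x^{k+1}-x^*\|\le1+\Gamma_{k+1}/\kappa$, (A.7) and (A.8) yield $\Gamma_{k+1}+cE_k\le(1+\eta_k)\Gamma_k+\eta_k$ for large $k$, with summable $\eta_k\geq0$. Hence $\Gamma_k$ converges, $\{x^k\}$ is bounded, $E_k\to0$ and $x^{k+1}-x^k\to0$. As $\chi_k$ converges, also $D_k-D_{k+1}\to0$.

Let $x^{k_l}\to\bar x$. Apply (A.6) to $x^{k_1},x^{k_1+1},x^{k_2},x^{k_2+1},\dots$ Then (7) gives, along $k=k_l$,

$$\limsup\,\langle\mathcal F(\bar x)+q^{k+1},x^{k+1}-x^*\rangle\le0.\tag{9}$$

In Case 1 it follows that

$$\langle\mathcal F(\bar x)+q^*,\bar x-x^*\rangle+\big[f(\bar x)-f(x^*)-\langle q^*,\bar x-x^*\rangle\big]\le0.$$

Both terms are nonnegative, the first by (5). So both vanish, $\mathcal F(\bar x)=\mathcal F(x^*)$ and $q^*\in\partial f(\bar x)$.

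In Case 2, (6) shows that $\mathcal Q$ is bounded on bounded subsets of $\operatorname{int}K$. A maximal monotone operator is not locally bounded at any boundary point of its domain [15, Corollary 12.38]. Thus $\operatorname{int}K\subset\operatorname{dom}\mathcal Q$ by (A.3). For large $k$ put $\theta_k=\sqrt{\varepsilon_k}+1/k$ and choose $u^k\in\mathcal Q(x^{k+1}-\theta_k(x^{k+1}-x^*))$. By (A.4),

$$\langle q^{k+1}-u^k,x^{k+1}-x^*\rangle\ge-\varepsilon_k/\theta_k\to0.$$

The sequence $\{u^{k_l}\}$ has a cluster point $\bar q\in\mathcal Q(\bar x)$, and (6) and (9) give $\alpha\|\mathcal F(\bar x)+\bar q-p\|^2+\langle p,\bar x-x^*\rangle\le0$.

In both cases $p\in\mathcal F(\bar x)+\mathcal Q(\bar x)$ and $\langle p,\bar x-x^*\rangle=0$, so $\bar x$ solves (1). Since $\bar x$ was arbitrary, $\pi_k\to0$, and $D_k$ converges together with $\Gamma_k$. □

The following lemma of Opial type replaces the dichotomy. It does not refer to any particular method.

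**Lemma 2.** *Let $K$ have the chord property and let $h$ be a kernel. Suppose that $\{x^k\}\subset\operatorname{int}K$ is bounded, $D_h(x^{k+1},x^k)\to0$, and $D_h(z,x^k)$ converges for each cluster point $z$. Then $\{x^k\}$ converges.*

*Proof.* Assume that there are cluster points $a\ne b$. Let $S$ be the compact convex hull of all cluster points. The affine functions $\ell_k=h-D_h(\cdot,x^k)$ converge at each cluster point, hence uniformly on $S$. So $D_h(\cdot,x^k)$ converges uniformly on $S$ to a continuous function $\Delta$. By (2),

$$\Delta(z)\ge\kappa\max\{\|z-a\|^2,\|z-b\|^2\}\ge c>0\qquad(z\in S).\tag{10}$$

Let $z^k$ be the projection of $x^k$ onto $S$, and $v^k=x^k-z^k\to0$. Let $x(t),z(t),v(t)$ be the piecewise linear interpolations of these sequences. For $j\in\{k,k+1\}$, uniform continuity of $h$ on bounded sets gives

$$\langle\nabla h(x^k),v^j\rangle=h(x^j)-D_h(x^j,x^k)-\ell_k(z^j)=\Delta(z^j)+o(1).\tag{11}$$

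Thus $\langle\nabla h(x^k),v(t)\rangle\ge c/2$ for large $k$ and $t\in[k,k+1]$.

Fix $z\in S$ and $r>0$. Whenever $z+rv(t)\in K$ with $t\in[k,k+1]$, inequality (2) at this point yields

$$r\langle\nabla h(x^k),v(t)\rangle\le\Delta(z)-\kappa\|z-x^k\|^2+o(1).$$

Therefore $\rho(z,v(t))$ is bounded for large $t$. Along a subsequence with $x^k\to a$, (11) gives the sharper bound

$$\limsup\rho(z,v^k)\le\frac{\Delta(z)-\kappa\|z-a\|^2}{\Delta(a)}.\tag{12}$$

If $z\in\operatorname{ri}S$, then $z\in\theta z(t)+(1-\theta)S$ for small $\theta>0$, and so $z+\theta v(t)\in\theta x(t)+(1-\theta)S\subset\operatorname{int}K$. Hence $v(t)$ is a shrinking family at every point of $\operatorname{ri}S$.

Fix $z_0\in\operatorname{ri}S$ and $\theta\in(0,1)$. The points $a_\theta=\theta a+(1-\theta)z_0$ and $b_\theta=\theta b+(1-\theta)z_0$ lie in $\operatorname{ri}S$ and are companions. Let $R\in(0,\infty)$ be their limit (4). Along a subsequence with $x^k\to a$ we eventually have $a_\theta\in\theta z^k+(1-\theta)S$. By (3), $\rho(a_\theta,v^k)\ge\theta\rho(z^k,v^k)\ge\theta$. Together with (12), and then by symmetry,

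$$R\le\frac{\Delta(b_\theta)-\kappa\|b_\theta-a\|^2}{\theta\Delta(a)},\qquad\frac1R\le\frac{\Delta(a_\theta)-\kappa\|a_\theta-b\|^2}{\theta\Delta(b)}.$$

Multiplying and letting $\theta\uparrow1$ gives

$$\Delta(a)\Delta(b)\le\big(\Delta(a)-\kappa\|a-b\|^2\big)\big(\Delta(b)-\kappa\|a-b\|^2\big).$$

Both factors on the right are nonnegative by (10), so this is impossible. □

Proposition 2 and Lemma 2 together give the convergence result.

**Theorem 1.** *Let $K$ have the chord property, let $h$ be any kernel, and let Assumption A hold. Then every sequence generated by Algorithm 1 converges to a solution of (1).*

## 4 Divergence without the chord property

Let $a,b$ be companions and $v(t)$, $t\ge0$, a shrinking family at $a$. We translate $a$ to $0$, and denote by $\Lambda$ the line through $a,b$ and by $I$ the interval $K\cap\Lambda$. A supporting hyperplane at $a$ contains $\Lambda$, so $\Lambda\cap\operatorname{int}K=\emptyset$. After discarding an initial piece and rescaling, we may assume that

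$$\rho(0,v(t))=1,\qquad v(t)\to0.$$

Choose $\varepsilon>0$ such that $I$ contains all points of $\Lambda$ of norm at most $\varepsilon$. Then

$$z\in\Lambda,\quad z+rv(t)\in K\quad\Longrightarrow\quad0\le r\le1+\|z\|/\varepsilon.\tag{13}$$

The lower bound comes from the supporting hyperplane. For the upper bound, take the convex combination of $z+rv(t)$ and $-\varepsilon z/\|z\|$ which is a multiple of $v(t)$.

**Lemma 3.** *Let $h$ be a kernel and let $A$ be affine on $\Lambda$ with $\Delta:=h-A>0$ on $I$. There is a continuous path $x(t)=z(t)+r(t)v(t)\in\operatorname{int}K$, with bounded $z(t)\in\Lambda$ and bounded $r(t)>0$, such that*

$$D_h(z,x(t))=\Delta(z)+e^{-t}\qquad(z\in I).\tag{14}$$

*Moreover, there are numbers $\lambda(t)$ with*

$$\lambda(t)\,r\le h(z+rv(t))-A(z)+e^{-t}\qquad(z\in\Lambda,\ z+rv(t)\in K),\tag{15}$$

*where equality holds at $(z(t),r(t))$.*

*Proof.* For fixed $t$ let

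$$\Phi(\lambda)=\max\{A(z)+\lambda r-h(z+rv(t)):\ z\in\Lambda,\ z+rv(t)\in K\}.$$

The plane $\Lambda+\mathbb Rv(t)$ meets $\operatorname{int}K$. So the maximizer $x$ is unique and interior, and it has $r>0$. On this plane, the tangent function of $h$ at $x$ equals $A(z)+\lambda r-\Phi(\lambda)$. Hence $D_h(z,x)=\Delta(z)+\Phi(\lambda)$ on $I$.

The function $\Phi$ is continuous and strictly increasing. It tends to $\infty$ as $\lambda\to\infty$, and to $-\min_I\Delta<0$ as $\lambda\to-\infty$. Defining $\lambda(t)$ by $\Phi(\lambda(t))=e^{-t}$ gives (14) and (15).

The pair $(z(t),r(t))$ is the unique minimizer of $(h(z+rv(t))-A(z)+e^{-t})/r$. This function is quasiconvex in $(z,r)$, and jointly continuous in $(t,z,r)$ on the open set where $z+rv(t)\in\operatorname{int}K$. Its minimizer therefore depends continuously on $t$.

Finally, $x(t)$ is bounded by (2) and (14). Since $v(t)\to0$, (13) then bounds $z(t)$ and $r(t)$. □

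**Remark 2.** Along a convergent subsequence of $x(t)$ the limit lies in $I$, and $D_h(z,x(t))\to\Delta(z)\in(0,\infty)$ for all $z\in I$. Both alternatives of the dichotomy fail. So *no Bregman-like kernel exists if some non-extreme point has a shrinking family*. This applies to circular cylinders and to non-polyhedral second-order cones, which are nevertheless covered by Theorem 1. ◇

**Lemma 4.** *If the limit (4) does not exist, then $A$ can be chosen in Lemma 3 so that $x(t)$ does not converge.*

*Proof.* The concave functions $\rho(\cdot,v(t))$ are locally uniformly bounded on $I$ by (13). Hence there are two sequences of times tending to infinity along which they converge on $\operatorname{ri}I$ to positive concave functions $\rho_1,\rho_2$, with $\rho_1(0)=\rho_2(0)=1$ and $\rho_1(b)\ne\rho_2(b)$.

The function $\log(\rho_1/\rho_2)$ is locally Lipschitz and not constant. So there is $z_0\in\operatorname{ri}I$ at which $\rho_1,\rho_2$ and $h|_I$ are differentiable and

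$$(\log\rho_1)'(z_0)\ne(\log\rho_2)'(z_0).\tag{16}$$

Let $A$ be the tangent function of $h|_I$ at $z_0$ minus that of $\rho_1$. Then $\Delta$ and $\rho_1$ have the same value and the same derivative at $z_0$, and

$$\Delta(z)\ge\rho_1(z)+\kappa\|z-z_0\|^2\qquad(z\in\operatorname{ri}I).\tag{17}$$

In particular $\Delta>0$ on $I$.

Suppose that $x(t)\to\bar z$. Then $\bar z\in I$, $z(t)\to\bar z$ and $\lambda(t)r(t)\to\Delta(\bar z)>0$. Taking $r=\rho(z,v(t))$ in (15) gives $\lambda(t)\rho(z,v(t))\le\Delta(z)+o(1)$ for $z\in I$. The choice $z=0$ bounds $\lambda(t)$ from above. Along a subsequence of the $i$-th sequence of times we thus have $\lambda(t)\to\lambda_i>0$ and $r(t)\to r_i>0$, with

$$\lambda_ir_i=\Delta(\bar z),\qquad\lambda_i\rho_i\le\Delta\ \text{ on }\operatorname{ri}I.\tag{18}$$

For $\theta\in(0,1)$, the point $z_\theta=\theta\bar z+(1-\theta)z_0$ eventually lies in $\theta z(t)+(1-\theta)I$. Then $z_\theta+\theta r(t)v(t)\in K$, and so

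$$\rho_i(z_\theta)\ge\theta r_i.\tag{19}$$

For $i=1$, (18) at $z_0$ gives $\lambda_1\le1$, hence $\Delta(\bar z)\le r_1$. Letting $\theta\uparrow1$ in (17) and (19) gives $\Delta(\bar z)\ge r_1+\kappa\|\bar z-z_0\|^2$. Thus $\bar z=z_0$.

For $i=2$, (19) now gives $r_2\le\rho_2(z_0)$. By (18), $\Delta/\rho_2$ attains its minimum at $z_0$. This contradicts (16). □

It remains to find an operator whose iterates follow this path.

**Theorem 2.** *Suppose that $K$ lacks the chord property, and let $h$ be any kernel. Put $\mathcal Q=\mathcal L_y=0$, $\delta_k=\varepsilon_k=0$ and $\chi_k=1$. There are a Lipschitz continuous $\mathcal F\in C^\infty(\mathbb R^n,\mathbb R^n)$ and a point $x^1\in\operatorname{int}K$ such that Assumption A holds, with both Case 1 and Case 2, but $\{x^k\}$ does not converge.*

*Proof.* Take the path of Lemma 4 and put $y_m=\nabla h(x(-\log m))$ for $0<m<1$. By (14), all $y_m$ lie in one affine hyperplane $Y$ orthogonal to $\Lambda$. The function

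$$\varphi(y):=D_h(0,X(y))-\Delta(0)=h^*(y)+h(0)-\Delta(0)$$

satisfies $\nabla\varphi=X$ and $\varphi(y_m)=m$. Let $\Pi$ be the orthogonal projection onto $\Lambda^\perp$, and $\nu(m)=\|\Pi X(y_m)\|>0$.

*Step 1: a tube around the path.* Choose $C^1$ functions $R:(0,1)\to(0,\infty)$ and $W:(0,1)\to Y$ with

$$R(m)\le\min\{m,\kappa\nu(m)/4\},\qquad\|W(m)-y_m\|\le R(m)/2.$$

For $y\in Y$ with $0<\varphi(y)<1$ let $V(y)=\|y-W(\varphi(y))\|^2-R(\varphi(y))^2$, and put

$$T=\{y\in Y:\ 0<\varphi(y)\le1/2,\ V(y)\le0\},\qquad T_0=\{y\in T:V(y)=0\}.$$

If $y\in T$ and $m=\varphi(y)$, then $\|y-y_m\|\le3R(m)/2$. Hence $T\cap\{\varphi\ge m\}$ is compact for each $m>0$, and $X(y)$ approaches $\Lambda$ as $\varphi(y)\to0$ in $T$. So $X(T)$ and $X(T_0)$ are closed in $\mathbb R^n\setminus\Lambda$.

Let $y\in T_0$ and $m=\varphi(y)$. Then $\|\Pi X(y)\|\ge\nu-3R/(4\kappa)\ge\nu/2$. If $y-W(m)$ were parallel to $\Pi X(y)$, we would get $|\langle X(y),y-y_m\rangle|\ge\nu R/4$. But $\varphi(y)=\varphi(y_m)$ and the Lipschitz continuity of $\nabla\varphi$ give

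$$|\langle X(y),y-y_m\rangle|\le\frac{(3R/2)^2}{4\kappa}\le\frac{9}{64}\nu R.$$

So the two vectors are linearly independent. The gradient $\nabla V(y)$, taken within $Y$, equals $2(y-W(m))$ plus a multiple of $\Pi X(y)$. Consequently some unit vector $e\perp\Lambda$ satisfies $\langle X(y),e\rangle>0$ and $\langle\nabla V(y),e\rangle>0$.

*Step 2: admissible steps.* At points $x\notin\Lambda\cup X(T_0)$ use $e=\Pi x/\|\Pi x\|$. By continuity there are a locally finite cover of $\mathbb R^n\setminus\Lambda$ by open balls $B_1,B_2,\dots$ with closures disjoint from $\Lambda$, unit vectors $e_i\perp\Lambda$, and numbers $\mu_i>0$ such that

$$\langle x,e_i\rangle\ge\mu_i\quad(x\in\overline B_i),\qquad\langle\nabla V(y),e_i\rangle>0\quad(y\in T_0,\ X(y)\in\overline B_i).$$

Call $s>0$ *admissible* at $y\in T$ if every point $y'=y-s'e$ with $0\le s'\le s$ and $e\in\operatorname{conv}\{e_i:X(y)\in B_i\}$ satisfies

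$$y'\in T,\qquad\varphi(y')\le\varphi(y),\qquad\|y_m-y_{\varphi(y)}\|\le\varphi(y)\ \text{ for }m\in[\varphi(y'),\varphi(y)].\tag{20}$$

Near a given $\bar y\in T$, only the finitely many $i$ with $X(\bar y)\in\overline B_i$ occur. There $\varphi$ decreases in each direction $-e_i$. Moreover, either $V<0$ near $\bar y$, or $V$ decreases in these directions too. Since $y_m$ is continuous in $m$, one value of $s$ is admissible on a whole neighbourhood of $\bar y$ in $T$. By compactness, some $s_i>0$ is admissible at all $y\in T$ with $X(y)\in\overline B_i$.

*Step 3: the operator.* Take $\beta_i\in C^\infty(\mathbb R^n)$ with $0<\beta_i\le1$ on $B_i$ and $\beta_i=0$ elsewhere. Put

$$\mathcal F=\sum_ic_i\beta_ie_i,\qquad c_i=2^{-i}\min\{s_i,\ \kappa\mu_i,\ \|\beta_i\|_{C^i}^{-1}\}.$$

Then $\mathcal F$ is $C^\infty$ with bounded derivatives, and it vanishes on $\Lambda$. For $z\in\Lambda$,

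$$\|\mathcal F(x)\|^2\le\Big(\sum_i\frac{c_i\beta_i(x)}{\mu_i}\Big)\Big(\sum_ic_i\beta_i(x)\mu_i\Big)\le\kappa\langle\mathcal F(x),x-z\rangle,$$

and the right side is positive for $x\notin\Lambda$. So the solution set of (1) is $I$, and Assumption A holds with $\gamma=\alpha=1/\kappa$.

*Step 4: divergence.* For $y^k=\nabla h(x^k)$ the method reads $y^{k+1}=y^k-\mathcal F(x^k)$. Start at $y^1=y_{1/2}\in T$. Since $\sum_ic_i\beta_i(x)\le\max\{s_i:x\in B_i\}$, every step satisfies (20).

The numbers $m_k=\varphi(y^k)$ decrease to $0$. Otherwise $\{x^k\}$ would stay in a compact subset of $\operatorname{int}K$, whereas its cluster points lie in $I$ by Proposition 2. For $m\in[m_{k+1},m_k]$ we have $\|y_m-y^k\|\le5m_k/2$. As $X$ is Lipschitz, $\{x^k\}$ has the same cluster points as $x(t)$. □

Lemma 1 and Theorems 1 and 2 answer our question.

**Corollary 1.** *For a closed convex set $K$ with nonempty interior the following are equivalent:*

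1. *$K$ has the chord property.*
2. *For every kernel, all sequences generated by Algorithm 1 under Assumption A converge to a solution.*
3. *For at least one kernel, all such sequences converge.*

The operator of Theorem 2 need not be monotone. On the sets of Example 1, however, divergence already occurs in convex minimization, with an objective that does not depend on the kernel.

For $i\in\{1,2\}$ and $j\ge1$ let $N_i(j)=(l+1)!$, where $l$ is the largest positive integer with $l\equiv i\pmod2$ and $l!\le j$. Put $N_i(j)=0$ if there is no such $l$. With $c_{ij}=2^{-j-N_i(j)}$ and $t_+=\max\{t,0\}$ define

$$f_0(\tau,\xi_1,\xi_2,s)=\frac12\sum_{i=1}^2\sum_{j\ge1}c_{ij}(js-\xi_i)_+^2,\qquad P=\{\xi_1\ge0,\ \xi_2\ge0\}.$$

The function $f_0$ is convex and has a Lipschitz gradient, since $\sum c_{ij}(1+j^2)\le14$.

**Theorem 3.** *Let $K$ be $K_1$ or $K_2$, let $\mathcal F=\nabla f_0$, and let $\mathcal Q$ be the normal cone operator of $P$. Put $\mathcal L_y=0$ and $\delta_k=\varepsilon_k=0$. For every kernel and every constant $\chi_k=\chi>7/(2\kappa)$, Assumption A holds, and there is $x^1\in\operatorname{int}K$ for which $\{x^k\}$ does not converge.*

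*Proof.* The solution set is $I=K\cap\{s=0\}=\{(\tau,0,0,0):\tau\ge0\}$, and we take $q^*=0$. For $z\in I$ the Cauchy–Schwarz inequality gives $\|\nabla f_0(x)\|^2\le28f_0(x)=14\langle\nabla f_0(x),x-z\rangle$. So Assumption A holds in Case 1 with $\gamma=1/14$.

*Step 1: the weights.* The functions $G_i(\omega)=\sum_jc_{ij}(j-\omega)_+$ are positive, decreasing and at most $2$ for $\omega\ge0$. Using $c_{i,j+1}\le c_{ij}/2$ and splitting the sum at $j=\lceil\omega\rceil+1$, we get

$$\sum_jc_{ij}(j-\omega)_+^2\le\Big(1+\sum_{m\ge0}2^{-m}(m+2)^2\Big)G_i(\omega)=23\,G_i(\omega).\tag{21}$$

Fix an integer $M\ge1$. For large $l\equiv i\pmod 2$ we have $G_i(l!)\le2^{1-(l+1)!}$ and $G_{3-i}(M\,l!)\ge2^{-1-(M+1)\,l!}$. Hence

$$G_i(l!)/G_{3-i}(M\,l!)\to0\qquad(l\to\infty,\ l\equiv i\bmod 2).\tag{22}$$

*Step 2: the starting point.* Choose $z_0=(\tau_0,0,0,0)$ with $\tau_0>0$ at which $h|_I$ has a derivative $d$. For $R>0$ let $x^1$ maximize $\langle y,\cdot\rangle-h$ over $K\cap P$, where $y=(d,R,R,-\eta)$. By complementarity, $D_h(z_0,x^1)$ equals the maximal value plus $h(z_0)-d\tau_0$. This is continuous in $\eta$, and it tends to $0$ as $\eta\to\infty$ and to $\infty$ as $\eta\to-\infty$. Choose $\eta$ such that $D_h(z_0,x^1)=1$.

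Each $x^{k+1}$ minimizes $\langle\nabla f_0(x^k),\cdot\rangle+\chi D_h(\cdot,x^k)$ over $K\cap P$. Write $x^k=(\tau^k,\xi_1^k,\xi_2^k,s^k)$ and $y^k=\nabla h(x^k)=(d,w_1^k,w_2^k,-\eta^k)$. Then $w_i^1\ge R$ and

$$w_i^{k+1}-w_i^k\ge a_i^k:=s^kG_i(\xi_i^k/s^k)/\chi,\quad\text{with equality if }\xi_i^{k+1}>0.\tag{23}$$

Put $w^k=w_1^k+w_2^k$ and $a^k=a_1^k+a_2^k$. By (8), $D_k=D_h(z_0,x^k)$ is nonincreasing. So $x^k$ and $h^*(y^k)=D_k+d\tau_0-h(z_0)$ are bounded independently of $k$ and $R$. Below, $C$ denotes constants which are likewise independent of $k$ and $R$. In particular $\xi_i^k\le C\sqrt{s^k}$.

*Step 3: the distance to $z_0$ stays positive.* We omit the index $k$ where possible. Fenchel's inequality at $(1,t/2,t/2,t^2)\in K$ gives $tw/2-\eta t^2\le C$ for $0\le t\le1$. For large $R$ we may take $t=4C/w$ and obtain $\eta\ge w^2/(16C)$. From $\langle y,x\rangle=h(x)+h^*(y)\ge-C$ we get $\eta s\le C+Cw\sqrt s$. Together these imply

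$$w\sqrt s\le C.\tag{24}$$

For large $R$ it follows that $a^k\le1\le w^k$. Convexity of $h^*$, the inequality $\langle q^{k+1},x^k\rangle\le0$, (21) and (24) give

$$D_k-D_{k+1}\le\langle x^k,y^k-y^{k+1}\rangle\le\frac{2f_0(x^k)}{\chi}\le23s^ka^k\le C\int_{w^k}^{w^k+a^k}\frac{dt}{t^2}.$$

By (23), the sum over $k$ is at most $C/R$. Fix $R$ so large that $D_\infty:=\lim D_k\ge1/2$.

*Step 4: the two coordinates take turns.* Suppose that $x^k\to\bar z$. By Proposition 2, $\bar z=(\bar\tau,0,0,0)$. We claim that

$$\liminf_k w_i^k\xi_i^k=0\qquad(i=1,2).\tag{25}$$

We treat $i=2$; the other case is symmetric. Write $w_2\xi_2=(w_2/w)(\xi_2/\sqrt s)(w\sqrt s)$. All three factors are bounded above. If (25) fails, they are also eventually bounded away from zero. Then $w\to\infty$, and there is an integer $M$ such that eventually

$$w_2\ge w/M,\qquad\xi_2/s\ge w/M,\qquad\xi_1/s\le Mw.$$

Let $l$ be even and large. As long as $M\,l!\le w^k\le4M^2\,l!$, (23) gives

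$$w_2^{k+1}-w_2^k\le\vartheta_l(w^{k+1}-w^k),\qquad\vartheta_l:=G_2(l!)/G_1(4M^3\,l!).$$

At the first index with $w\ge M\,l!$ we have $w_2\le M\,l!+1$. At the first index with $w>4M^2\,l!$ we therefore have

$$\frac{w_2}{w}\le\frac{M\,l!+1}{4M^2\,l!}+\vartheta_l.$$

By (22) this is less than $1/M$ for large $l$, a contradiction. So (25) holds.

*Step 5: conclusion.* Along a subsequence with $w_1^k\xi_1^k\to0$, use $u^k=(\tau_0,0,\xi_2^k,s^k)\in K$. Then

$$0\le D_h(u^k,x^k)\to h(z_0)-h(\bar z)-d(\tau_0-\bar\tau)\le-\kappa(\bar\tau-\tau_0)^2.$$

Thus $\bar z=z_0$, and consequently $\langle y^k,x^k\rangle\to d\tau_0+D_\infty$.

Along a subsequence with $w_2^k\xi_2^k\to0$, use $u^k=\theta(\tau^k,\xi_1^k,0,s^k)\in K$ with $\theta>1$. Then

$$0\le D_h(u^k,x^k)\to h(\theta z_0)-h(z_0)-(\theta-1)(d\tau_0+D_\infty).$$

Dividing by $\theta-1$ and letting $\theta\downarrow1$ gives $D_\infty\le0$, contrary to Step 3. □

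**Corollary 2.** *Let $K$ be a semidefinite cone of order at least $3$, or a product of two second-order cones of dimension at least $3$. There is a convex program over $K$, with Lipschitz gradient and additional linear constraints, for which the exact method with $\mathcal L_y=0$ fails to converge from a suitable starting point. This holds for every kernel and every sufficiently large constant $\chi$.*

*Proof.* Add the equations of the section from Example 1 to the polyhedron $P$, and regard $f_0$ as a function of the corresponding coordinates. Any kernel restricts to a kernel of the section, and the iterates are those of Theorem 3. □

## 5 Concluding Remarks

Under Assumption A, whether the EPAPP-method always converges is a property of the feasible set alone. Segments in the curved boundary are harmless as long as short parallel chords along them keep a limiting ratio. In particular, every kernel may be used for

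- finitely many convex quadratic or analytic constraints,
- one second-order, exponential or three-dimensional power cone constraint, together with linear inequalities,
- all semialgebraic sets in dimension at most three.

The class is not closed under products, as two second-order cones show. Lemma 2 also applies to other Bregman methods whose iterates have the three properties required there.

Two restrictions remain. Kernels are finite and continuous on $K$, so barrier functions are not covered. Further, necessity on an arbitrary set is proved within the operator class of [10], which contains non-monotone operators. For convex minimization we have proved that the chord property is sufficient, and that divergence occurs on the sets of Theorem 3 and Corollary 2. We do not claim that it is necessary for this smaller class on every set.

## References

[1] W. Azizian, F. Iutzeler, J. Malick, and P. Mertikopoulos. The rate of convergence of Bregman proximal methods: Local geometry vs. regularity vs. sharpness. arXiv:2211.08043.

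[2] J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Math. Programming*, 195:553–603, 2022.

[3] R. Burachik and B. Svaiter. ε-enlargements of maximal monotone operators in Banach spaces. *Set-Valued Analysis*, 7:117–132, 1999.

[4] G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.*, 3:538–543, 1993.

[5] H. Chen, J. Fan, and A. M.-C. So. A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536.

[6] G. Cohen. Auxiliary problem principle extended to variational inequalities. *JOTA*, 59:325–333, 1988.

[7] A. Kaplan and R. Tichatschke. Extended auxiliary problem principle using Bregman distances. *Optimization*, 53:603–623, 2004.

[8] A. Kaplan and R. Tichatschke. Bregman functions and proximal methods for variational problems with nonlinear constraints. *Optimization*, 56:253–265, 2007.

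[9] A. Kaplan and R. Tichatschke. Bregman functions and auxiliary problem principle. *Optimization Methods and Software*, 23:95–107, 2008.

[10] N. Langenberg. Convergence analysis of an extended Auxiliary Problem Principle for solving variational inequalities. Technical report, University of Trier.

[11] W. Li and K. Wei. Does policy mirror descent converge in policy with non-decomposable mirror maps? A counterexample. arXiv:2610.19853.

[12] Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[13] E. Pauwels. On the nature of Bregman functions. arXiv:2302.02689.

[14] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[15] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.
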